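# On the birational geometry of the copositive cone

Claude

*Autonomous unpublished manuscript*

**Abstract**

Extended minimal zero support sets decompose the copositive cone $\mathcal{COP}^n$ into open subsets $S_{\mathcal E}$ of algebraic sets. We ask whether the pieces carrying the generic extreme rays can be parametrized by rational or trigonometric expressions, as they can for $n\le5$. For all sufficiently large $n$ the answer is negative: the set of extremal matrices has a relatively open subset whose Zariski closure dominates a variety of general type of positive dimension. If the Bombieri–Lang conjecture holds, then for these $n$ the cone is not the closed convex hull of its rational extreme rays. For the completely positive cone $\mathcal{CP}^n$ we prove unconditionally that rational matrices are not dense in the boundary for large $n$. Moreover, every geometrically irreducible variety over the real algebraic numbers with a smooth real point is stably birational to a component of the algebraic boundary of $\mathcal{CP}^n$, once $n$ is large enough.

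**Keywords:** copositive matrix, extreme ray, minimal zero, algebraic boundary, rational points

## 1 Introduction

The *copositive cone* $\mathcal{COP}^n$ consists of the real symmetric $n\times n$ matrices whose quadratic form is nonnegative on $\mathbb R^n_+$. Its dual is the *completely positive cone* $\mathcal{CP}^n$, generated by the matrices $uu^T$ with $u\in\mathbb R^n_+$.

In [9] Hildebrand grouped copositive matrices by their extended minimal zero support set $\mathcal E$. He proved that each class $S_{\mathcal E}$ is open in an explicit algebraic set $Z_{\mathcal E}$. A main application is the description of the extreme rays. To test the exactness of a closed convex inner approximation, only the *essential* families of extremal matrices are needed, i.e., those not contained in the closure of another family [10].

For $n\le5$ the extremal matrices form finitely many families, given by polynomials in real parameters and in sines and cosines of angles [8]. The classification for $n=6$ also uses explicit expressions in angles and scaling factors [2, 10]. On the dual side, Pfeffer and Samper parametrized the part of $\partial\mathcal{CP}^5$ interior to the doubly nonnegative cone, and showed that rational matrices are dense in it [16, Theorem 2.12].

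Here we ask whether this persists. *Can the algebraic sets carrying the generic extreme rays of $\mathcal{COP}^n$, and the generic boundary points of $\mathcal{CP}^n$, be rationally parametrized?*

Both answers are negative for large $n$. We find an essential family which dominates a variety of general type (Theorem 4.3). Hence no finite list of rational or trigonometric families of extremal matrices is even dense among all extremal matrices. Conditionally on the Bombieri–Lang conjecture, the rational extreme rays are not dense either (Corollary 4.4). For the cones $\mathcal{CP}^n$ we determine all stable birational types of boundary components that occur as $n$ varies. We also show, without any conjecture, that rational boundary points are not dense for large $n$ (Theorem 5.3). The orders we need are very large, and we do not try to reduce them.

For the first result it is not enough to construct a complicated family of extremal matrices. Such a family might lie in the closure of a rational one, just as the Horn matrix is a limit of the trigonometric family in [8]. We therefore arrange that *every* nearby extremal matrix retains certain zeros. These force products of principal minors to be squares, which defines a variety of general type. Triangles subject to related conditions are studied in [11]. The Bombieri–Lang conjecture was applied to simultaneous square conditions in the Erdős–Ulam problem by Shaffaf [17] and, independently, by Tao.

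For the second result we encode equations by elementary operations, as in Mnëv's universality theorem [14], using addition and inversion as in [1]. The encoding must produce complementary faces large enough to sweep out a hypersurface. This is the dimension condition identified by Sinn [18, Theorem 3.7].

The paper is organized as follows. Section 2 contains a matrix extension used in both constructions. In Section 3 we study the auxiliary variety. Section 4 treats the copositive cone and Section 5 its dual. We close with open problems in Section 6.

### 1.1 Notations and definitions

Let $\mathcal S^n$ be the space of real symmetric matrices, of dimension $N=n(n+1)/2$. We write $A_{I\times J}$ for submatrices, $A_I$ for principal submatrices, and $\mathbf e_i$ for unit vectors. The matrices generating extreme rays of $\mathcal{COP}^n$ form the semi-algebraic set $\operatorname{Ext}^n$.

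A matrix $B$ *vanishes* at $u$ if $u^TBu=0$. A *zero* of a copositive matrix $A$ is a non-zero vector $u\ge0$ at which $A$ vanishes. Put $\operatorname{supp}u=\{i\mid u_i>0\}$ and $\operatorname{comp}u=\{j\mid (Au)_j=0\}$. First order optimality gives
$$\operatorname{supp}u\subset\operatorname{comp}u.\tag{1}$$
A zero is *minimal* if its support is minimal under inclusion. The pairs $(\operatorname{supp}u,\operatorname{comp}u)$ of the minimal zeros form the *extended minimal zero support set*. The set $S_{\mathcal E}$ consists of the copositive matrices for which this collection equals $\mathcal E$. By [6, Theorem 17], the linear hull of the minimal face of $A$ is
$$\{B\in\mathcal S^n\mid (Bu)_{\operatorname{comp}u}=0\text{ for all minimal zeros }u\text{ of }A\}.\tag{2}$$

Zariski closures are taken over $\mathbb C$. The *algebraic boundary* of a cone is the Zariski closure of its boundary. An irreducible variety is *unirational* if it receives a dominant rational map from an affine space. It is of *general type* if the pluricanonical forms of some degree on a smooth projective model define a generically finite map. A variety of general type of positive dimension is not unirational. The *Bombieri–Lang conjecture* [13] asserts that its points over a number field of definition are never Zariski dense. Two varieties are *stably birational* if they become birational after multiplication by affine spaces.

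## 2 Extension of partial semi-definite matrices

In this section we embed matrices with prescribed semi-definite submatrices into copositive matrices with many zeros. The added pattern is modelled on the extremal $\pm1$ matrices of [3, 7].

Let $G$ be a graph on a set $V$ with $|V|\ge5$. A symmetric matrix $M$ indexed by $V$ is *admissible* if its entries equal $1$ on the diagonal and on all non-edges, and $M_I\succeq0$ for every clique $I$. A clique $I$ is a *block* if $M_I$ has co-rank one and a positive kernel vector. We denote this vector, padded with zeros, by $u^I$.

Let $V^*=\{i^*\mid i\in V\}$ be a copy of $V$. Let $W$ be a list of all singletons and all non-adjacent pairs in $V$, in which singletons may be repeated. On $V\sqcup V^*\sqcup W$ define a graph $H$ with the edges
$$ii^*\ \ (i\in V),\qquad wi\ \ (w\in W,\ i\in w),\qquad wi^*\ \ (w\in W,\ i\notin w).$$
The *extension* $\hat M$ equals $M$ on $V\times V$, equals $-1$ on the edges of $H$, and equals $1$ elsewhere. By repeating singletons we can give it any sufficiently large order $n$.

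Let $\mathcal Z_H$ consist of the vectors $\mathbf e_a+\mathbf e_b$ for the edges $ab$ of $H$, and the vectors $\mathbf e_a+2\mathbf e_b+\mathbf e_c$ for the paths $abc$ in $H$.

**Lemma 2.1.** *Let $M$ be admissible.*

*(i) No edge of $H$ lies in a triangle of $G\cup H$.*

*(ii) The matrix $\hat M$ is copositive and vanishes on $\mathcal Z_H$.*

*(iii) If a copositive matrix $B$ vanishes on $\mathcal Z_H$, then for some $\beta\ge0$ the matrix $C=B-\beta\hat M$ is supported on the edges of $G$. If $B$ also vanishes at $u^I$ for a block $I$, then $(Cu^I)_I=0$. For $|I|=3$ this implies $C_I=0$.*

*(iv) A symmetric matrix with zero diagonal vanishes on $\mathcal Z_H$ if and only if it is supported on the edges of $G$.*

*Proof.* Every edge of $H$ has an endpoint in $V^*\cup W$. The neighbours of such an endpoint are pairwise non-adjacent in $G\cup H$, which proves (i).

For (ii) we use the argument of Motzkin and Straus [15]. Take a minimizer of the form $\hat M$ on the standard simplex with smallest support. If $a,b$ are non-adjacent in $G\cup H$, the form is affine in the direction $\mathbf e_a-\mathbf e_b$, so the support cannot contain both indices. By (i) the support is contained in a clique of $G$ or in an edge of $H$, where $\hat M$ is positive semi-definite. Hence $\hat M$ is copositive. On a path $abc$ of $H$ the form equals $(u_a-u_b+u_c)^2$, so it vanishes on $\mathcal Z_H$.

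Any two distinct indices which are non-adjacent in $G\cup H$ have a common neighbour in $H$:

| pair | $i,j$ | $i,j^*$ | $i^*,j^*$ | $w,i$ | $w,i^*$ | $w,w'$ |
|---|---|---|---|---|---|---|
| neighbour | $\{i,j\}$ | $\{i\}$ | $\{l\}$, $l\ne i,j$ | $i^*$ | $i$ | $l^*$, $l\notin w\cup w'$ |

The graph $H$ is connected, by the third column and because every index outside $V^*$ has a neighbour in $V^*$.

In (iii), applying (1) to $\mathbf e_a+\mathbf e_b$ gives $B_{aa}=-B_{ab}=B_{bb}$. So all diagonal entries have a common value $\beta$. Applying (1) to $\mathbf e_a+2\mathbf e_b+\mathbf e_c$ gives $B_{ac}=\beta$. Thus $C$ is supported on the edges of $G$. The relation $(Cu^I)_I=0$ also follows from (1). For $|I|=3$ it says that any two of the three numbers $C_{ij}u^I_iu^I_j$ sum to zero, so all three vanish.

In (iv), the first kind of vector forces $B_{ab}=0$, and the second then forces $B_{ac}=0$. The converse follows from (i). □

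## 3 A variety of general type

In this section we study square roots of certain products of principal minors.

Let $k\ge 9$ be a power of $9$, and let $P_2,P_3$ be the sets of pairs and triples in $K=\{1,\dots,k\}$. Let $X$ be the symmetric $k\times k$ matrix with unit diagonal and off-diagonal entries $x_e$, $e\in P_2$. Let $Q$ be the quotient of $\mathbb C^{P_2}$ by the sign changes $x_{ij}\mapsto\epsilon_i\epsilon_jx_{ij}$, $\epsilon\in\{\pm1\}^k$. Its coordinate ring is generated by the monomials in which every index of $K$ occurs an even number of times.

Let $\mathcal T$ be the set of *Steiner triple systems* on $K$, i.e., of subsets $T\subset P_3$ covering each pair exactly once. It is non-empty, since the lines of an affine space over $\mathbb F_3$ form such a system. The polynomials
$$g_T=\prod_{e\in P_2}\det X_e\prod_{t\in T}\det X_t$$
are functions on $Q$. Put
$$Y=\{(q,y)\in Q\times\mathbb C^{\mathcal T}\mid y_T^2=g_T(q)\ne0\ \text{ for all }T\in\mathcal T\}.$$
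This is a finite unramified covering of a Zariski open subset of $Q$, defined over $\mathbb Q$. Each irreducible component has dimension $\binom k2$ and dominates $Q$.

Since $k-1$ is even, the form $\bigwedge_e dx_e$ is invariant under the sign changes. We therefore have rational forms $\omega_T=y_T^{-1}\bigwedge_e dx_e$ of top degree on $Y$.

**Lemma 3.1.** *The forms $\omega_T$ are holomorphic on every smooth projective model of a component of $Y$.*

*Proof.* A square integrable meromorphic form of top degree has no poles. It hence suffices to show that $|g_T|^{-1}$ is integrable over $\mathbb C^{P_2}$. The triples of $T$ partition the variables, so this integral is a power of the integral over $\mathbb C^3$ of
$$\big|(1-x_1^2)(1-x_2^2)(1-x_3^2)(1-x_1^2-x_2^2-x_3^2+2x_1x_2x_3)\big|^{-1}.$$

Substitute
$$x_1=\cos(p_2+p_3),\qquad x_2=\cos(p_1+p_3),\qquad x_3=\cos(p_1+p_2),$$
with $p_i\in\mathbb C/2\pi\mathbb Z$, and set $p_4=p_1+p_2+p_3$. This map is surjective and has finite degree. Its real Jacobian is a constant multiple of $\prod_i|1-x_i^2|$. By a classical identity of spherical trigonometry, the remaining factor equals $4\prod_{i=1}^4\sin p_i$. We thus have to integrate
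$$\prod_{i=1}^4|\sin p_i|^{-1}\le\frac14\sum_{j=1}^4\prod_{i\ne j}|\sin p_i|^{-4/3},$$
where we used the inequality of arithmetic and geometric means.

Any three of the $p_i$ are volume preserving coordinates on $(\mathbb C/2\pi\mathbb Z)^3$. The function $|\sin p|^{-4/3}$ is integrable over $\mathbb C/2\pi\mathbb Z$, because $4/3<2$ and it decays exponentially in $|\operatorname{Im}p|$. So each summand is integrable. □

**Lemma 3.2.** *If $k$ is large enough, then $\binom k2$ of the functions $g_T/g_{T'}$ are algebraically independent.*

*Proof.* Define $\delta:\mathbb R^{P_2}\to\mathbb R^{P_3}$ by $(\delta\xi)_t=\sum_{e\subset t}\xi_e$, and let $\Lambda=(\operatorname{im}\delta)^\perp$. As a representation of the symmetric group, $\Lambda$ is the irreducible Specht module of shape $(k-3,3)$ [12]. The differences of indicator vectors of Steiner triple systems span a non-zero invariant subspace of $\Lambda$, hence all of $\Lambda$.

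Put $m_t=\prod_{e\subset t}x_e$. Near $x=0$ we have
$$\log\det X_t=-\sum_{e\subset t}x_e^2+2m_t+O(\|x\|^4).$$
The functions $\log(g_T/g_{T'})$ therefore span the space of functions
$$\sum_tc_t\log\det X_t=2\sum_tc_tm_t+O(\|x\|^4),\qquad c\in\Lambda.$$
It suffices to find a point $x$ where the gradients of the cubic forms $\sum_t c_tm_t$ span $\mathbb R^{P_2}$. The gradients of the full functions then span at $\varepsilon x$ for small $\varepsilon>0$.

Suppose all $x_e$ are real and non-zero. A direction $(x_e\xi_e)_e$ annihilates the gradients of all the cubics if and only if there is $\eta\in\mathbb R^{P_2}$ with
$$m_t\,(\delta\xi)_t=(\delta\eta)_t\qquad\text{for all }t\in P_3.\tag{3}$$

Choose signs $\sigma_e=\pm1$ with the following property. For each pair $e$ and each sign $s$ there is a 5-element set containing $e$ whose nine other pairs have sign $s$. Independent uniform signs fail to have this property with probability at most $k^2(1-2^{-9})^{\lfloor(k-2)/3\rfloor}$, so a choice exists for large $k$. On all ten triples of such a 5-element set, $(\delta\sigma)_t$ has sign $s$.

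Set $x_e=\tau^{\sigma_e}$, so that $m_t=\tau^{(\delta\sigma)_t}$. Divide the equations (3) with positive exponent by $m_t$, and let $\tau\to\infty$. The limiting system is
$$(\delta\xi)_t=0\ \text{ if }(\delta\sigma)_t>0,\qquad(\delta\eta)_t=0\ \text{ if }(\delta\sigma)_t<0.$$

Now an edge weighting of the complete graph on five vertices vanishes if all its triangle sums do. Indeed, the total weight and the weight of each 4-clique are then zero, hence so is the weight of each star. The stars at $i$ and $j$ and the opposite triangle add up to the total weight plus the weight of $ij$.

The limiting system thus forces $\xi=\eta=0$. Full column rank is an open condition, so (3) forces the same for large $\tau$. □

**Corollary 3.3.** *If $k$ is large enough, then every irreducible component of $Y$ is of general type.*

*Proof.* We have $(\omega_{T'}/\omega_T)^2=g_T/g_{T'}$. By the two lemmas the canonical map is generically finite. □

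## 4 Essential families of extremal matrices

In this section we map an open subset of $\operatorname{Ext}^n$ to $Y$. Fix $k$ as in Corollary 3.3.

Start with the complete graph on $K$. For each $R\subset K$ with $|R|\in\{1,2\}$ and each pair $\{c,c'\}\subset K\setminus R$, add two new vertices $p,q$ and turn
$$R\cup\{c,p\},\qquad R\cup\{p,q\},\qquad R\cup\{q,c'\}\tag{4}$$
into cliques. We call $\{c,p\}$, $\{p,q\}$, $\{q,c'\}$ their *marked pairs*. The maximal cliques of the resulting graph $G$ are $K$ and the sets (4). Each marked pair lies in exactly one of them.

Give the new vertices pairwise distinct angles $\phi_v\in(0,\pi/6)$. Let $M^0$ equal the identity on $K\times K$, and equal $1$ on the diagonal and on non-edges. For $a\in R$ and $v\in\{p,q\}$ put
$$M^0_{av}=-\frac{\cos\phi_v}{\sqrt{|R|}},\qquad M^0_{cp}=-\sin\phi_p,\qquad M^0_{pq}=\cos(\phi_p+\phi_q),\qquad M^0_{qc'}=-\sin\phi_q.$$
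In the three cliques (4), the Schur complement of the identity matrix $M_R^0$ is $zz^T$, where $z^T$ equals
$$(1,-\sin\phi_p),\qquad(\sin\phi_p,-\sin\phi_q),\qquad(\sin\phi_q,-1),$$
respectively. Its positive kernel vector extends positively to $R$, because the rows of $M^0$ indexed by $R$ are nonpositive and non-zero on the marked pair. So $M^0$ is admissible, and the cliques (4) are blocks.

The adjugate of $M^0_I$ for a block $I$ is a positive multiple of $u^I_I(u^I_I)^T$. Hence $\det M_I$ has non-zero derivative with respect to the marked entry. For real $x$ near $0$, replace $M^0_K$ by $X$, and use the implicit function theorem to adjust the marked entries so that all these determinants remain zero. This gives a continuous family of admissible matrices $M(x)$ with the same blocks. Let $A(x)=\hat M(x)$ be the extension, of any sufficiently large order $n$.

**Lemma 4.1.** *The matrices $A(x)$ are extremal.*

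*Proof.* A copositive summand $B$ of $A(x)$ vanishes at all zeros of $A(x)$. Let $C=B-\beta A(x)$ be as in Lemma 2.1(iii). Each pair in $K$ lies in a block of size three, so $C_K=0$.

For $I=R\cup\{c,p\}$, the equations $(Cu^I)_a=0$ now give $C_{ap}=0$ for all $a\in R\cup\{c\}$. Likewise $C_{aq}=0$ for $a\in R\cup\{c'\}$. The middle block in (4) then gives $C_{pq}=0$. Thus $C=0$. □

The next lemma controls all nearby extremal matrices, including those outside our family. Its starting point is the irreducibility criterion of [5], which we use in the form (2).

**Lemma 4.2.** *There is an open ball $U$ around $A(0)$ such that $\det A_I=0$ for every $A\in\operatorname{Ext}^n\cap\,U$ and every set $I$ in (4).*

*Proof.* Let $\{i,j\}$ be the marked pair of $I$. The value $A(0)_{ij}$ occurs only once in row $i$ and only once in row $j$. Indeed, the unmarked entries are $0$, $1$, or less than $-\frac12$. The values $-\sin\phi_v$ are distinct and lie in $(-\frac12,0)$. The values $\cos(\phi_p+\phi_q)$ lie in $(\frac12,1)$, and a row contains at most one of them.

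Let $l\notin I$ be any index. By Lemma 2.1(i) and the description of the cliques, $l$ is not adjacent to both $i$ and $j$ in $G\cup H$. So one of $A(0)_{il},A(0)_{jl}$ equals $1$. If $\gamma$ is the other, then
$$\det A(0)_{\{i,j,l\}}=-(A(0)_{ij}-\gamma)^2<0.$$
Choose $U$ so that all these determinants stay negative on $U$. We also require that the diagonal stays positive, and that $A_K$ and the proper principal submatrices of the $A_I$ stay positive definite.

Let $A\in U$ be extremal. Then $\mathbf e_i\mathbf e_j^T+\mathbf e_j\mathbf e_i^T$ is not in the space (2). Hence, after possibly exchanging $i$ and $j$, there is a zero $u$ of $A$ with $i\in\operatorname{supp}u$ and $j\in\operatorname{comp}u$.

Put $J=\operatorname{supp}u\cup\{j\}$. If $z$ is supported in $J$ and $z_j\ge0$, then $u+\varepsilon z\ge0$ for small $\varepsilon>0$, and
$$0\le(u+\varepsilon z)^TA(u+\varepsilon z)=\varepsilon^2z^TAz.$$
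Since the form is even, $A_J\succeq0$. By the choice of $U$, the set $J$ contains no index outside $I$. Moreover, $\operatorname{supp}u$ cannot be a proper subset of $I$. Therefore $\operatorname{supp}u=I$, and $A_Iu_I=0$ by (1). □

**Theorem 4.3.** *For every sufficiently large $n$ there are a collection $\mathcal E$ and a non-empty connected real analytic manifold $\mathcal M\subset S_{\mathcal E}$ with the following properties. The set $\mathcal M$ is an open subset of $\operatorname{Ext}^n$. Its Zariski closure $Z$ is irreducible and admits a dominant rational map to a variety of general type of positive dimension. In particular, $Z$ is not unirational.*

*Proof.* Call a function on $\operatorname{Ext}^n\cap\,U$ a *square* if it equals $s^2$ there, where $s$ is a rational function over $\mathbb Q$ that is regular on $U$.

Let $I$ be a set in (4) with marked pair $\{i,j\}$. By Lemma 4.2 and the Desnanot–Jacobi identity, on $\operatorname{Ext}^n\cap\,U$ we have
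$$\det A_{I\setminus\{i\}}\,\det A_{I\setminus\{j\}}=\big(\det A_{(I\setminus\{i\})\times(I\setminus\{j\})}\big)^2.$$
Both minors on the left are positive on $U$, so their ratio is a square. Multiplying over the three sets (4) shows that $\det A_{R\cup\{c\}}/\det A_{R\cup\{c'\}}$ is a square. Exchanging one index at a time, we find that the product of any two principal minors of $A_K$ of the same order, $2$ or $3$, is a square.

Put $x_{ij}(A)=A_{ij}/\sqrt{A_{ii}A_{jj}}$ for distinct $i,j\in K$. The class $\pi(A)\in Q$ of $x(A)$ is a rational function of $A$ over $\mathbb Q$, regular on $U$. For $T\in\mathcal T$ we have
$$g_T(\pi(A))=\prod_{e\in P_2}\det A_e\ \prod_{t\in T}\det A_t\ \prod_{i\in K}A_{ii}^{-3(k-1)/2}.$$
Since $k$ is a power of $9$, the numbers $|P_2|=k(k-1)/2$, $|T|=k(k-1)/6$, and $3(k-1)/2$ are even. Hence $g_T\circ\pi$ is a nowhere vanishing square $s_T^2$. We obtain a map
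$$\rho=(\pi,(s_T)_{T\in\mathcal T}):\operatorname{Ext}^n\cap\,U\to Y,$$
given by rational functions over $\mathbb Q$. By Lemma 4.1, the values $x(A)$ on this set cover a real neighbourhood of $0$. So $\pi(\operatorname{Ext}^n\cap\,U)$ is Zariski dense in $Q$.

Stratify $\operatorname{Ext}^n\cap\,U$ into finitely many connected semi-algebraic analytic manifolds, each lying in a single $S_{\mathcal E}$ [4, Section 9.1]. The strata which are maximal under the closure relation are open in $\operatorname{Ext}^n$, and their union is dense in $\operatorname{Ext}^n\cap\,U$. By continuity of $\pi$, one of them has Zariski dense image in $Q$. Call it $\mathcal M$.

Since $\mathcal M$ is connected and analytic, its Zariski closure $Z$ is irreducible. The map $\rho$ sends $Z$ dominantly to a component of $Y$, and Corollary 3.3 completes the proof. □

As $\mathcal M$ is open in $\operatorname{Ext}^n$, its points are not limits of extremal matrices outside $S_{\mathcal E}$. This family is therefore essential.

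**Corollary 4.4.** *Let $n$ be sufficiently large.*

*(i) Let $\psi_l:O_l\to\operatorname{Ext}^n$ be finitely many maps given by real rational functions on open sets $O_l\subset\mathbb R^{d_l}$. Then the union of their images is not dense in $\operatorname{Ext}^n$.*

*(ii) If the Bombieri–Lang conjecture holds, then the extremal matrices with rational entries generate a closed convex cone strictly smaller than $\mathcal{COP}^n$.*

*Proof.* By analyticity, a proper subvariety of $Z$ meets $\mathcal M$ in a nowhere dense subset.

If the open set $\psi_l^{-1}(\mathcal M)$ is non-empty, then $\psi_l$ is a rational map to $Z$. It is not dominant, so its image is nowhere dense in $\mathcal M$. This proves (i).

The map $\rho$ sends rational matrices to rational points of $Y$. Under the conjecture these are not Zariski dense in any component of $Y$. Hence some non-empty open subset of $\mathcal M$ contains no rational matrix. Being open in the cone $\operatorname{Ext}^n$, it contains no multiple of one either. Assertion (ii) now follows from Milman's converse to the Krein–Milman theorem, applied to a compact base of $\mathcal{COP}^n$. □

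Assertion (i) also covers expressions involving sines and cosines of rational linear combinations of free angles. These become rational after rescaling the angles and passing to half-angle tangents.

## 5 The boundary of the completely positive cone

In this section we construct boundary components of $\mathcal{CP}^n$ of prescribed stable birational type. Every irreducible component of the algebraic boundary is defined over the real algebraic numbers and has Zariski dense real points. We show that there is no other restriction.

Let $\Xi$ be a geometrically irreducible variety of dimension $d$ over the real algebraic numbers, with a smooth real point. Up to birational equivalence, $\Xi$ is a hypersurface $f(\theta,y)=0$. Here $f\in\mathbb Z[t,y_0,\dots,y_d]$, the number $\theta$ is real algebraic, and $f(\theta,\cdot)$ is absolutely irreducible with a non-singular real zero $y^0$. If $\Xi$ is a point, we may take $f=y_0$ and choose $\theta$ freely.

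Put $\iota(a)=-a/(1+a)$, so that $(1+a)(1+\iota(a))=1$.

**Lemma 5.1.** *There is a finite system of equations of the forms*
$$(1+x_i)(1+x_j)=1\quad(i\ne j),\qquad x_i+x_j+x_l=0,\tag{5}$$
*in which every variable occurs and indices may coincide in the linear equations, with the following properties. It has a real solution $x^0$ with $\|x^0\|_\infty<\frac14$, at which the differentials of the equations are linearly independent. The irreducible component $\Xi'$ of the solution set through $x^0$ is birational to $\Xi$ over $\mathbb R$. On $\Xi'$ the ratio of two of the variables equals $\theta$.*

*Proof.* Let $\mu\in\mathbb Z[t]$ be the minimal polynomial of $\theta$. Homogenize $\mu$ and $f$ with a new variable $\varepsilon$. For a large integer $\nu$ consider
$$\nu\varepsilon^2-\varepsilon=0,\qquad\mu^h(\varepsilon,t)=0,\qquad f^h(\varepsilon,t,y)=0.$$
At the solution $(1,\theta,y^0)/\nu$ the differentials are independent. The component through this point is a scaled copy of $\Xi$, on which $t/\varepsilon=\theta$.

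We evaluate the three polynomials using the constant $0$ and the operations
$$(a,b)\mapsto-a-b,\qquad a\mapsto-a/2,\qquad a\mapsto\iota(a).$$
These yield sums, differences, and halves. They yield squares, and hence products, by the identity
$$a^2=-\iota\big(\tfrac12(\iota(a)+\iota(-a))\big).$$
Each step introduces one new variable and one equation (5), which determines this variable and has non-zero derivative with respect to it. The constant $0$ is defined by $x_i+x_i+x_i=0$, and equations of the same form set the three outputs to zero. If a variable is unused, we append its negative. These steps preserve the independence of the differentials and the birational type.

The intermediate values in the evaluation of $\mu^h$, $f^h$, and $\varepsilon^2$ are fixed rational functions, regular and zero at the origin. They tend to zero at our solution as $\nu\to\infty$. Computing $\nu\varepsilon^2-\varepsilon$ by repeated addition produces only values of modulus at most $1/\nu$. □

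Let $O$ be a small connected neighbourhood of $x^0$ in the real solution set. It is an analytic manifold of dimension $d$, Zariski dense in $\Xi'$. We represent the equations by the matrices
$$L(a,b)=\begin{pmatrix}1&a&-\frac12&-\frac12\\a&1&-\frac12&-\frac12\\-\frac12&-\frac12&1&b\\-\frac12&-\frac12&b&1\end{pmatrix},\qquad
F(a,b,c)=\begin{pmatrix}1&a&b&c&-\frac12\\a&1&c&b&-\frac12\\b&c&1&a&-\frac12\\c&b&a&1&-\frac12\\-\frac12&-\frac12&-\frac12&-\frac12&1\end{pmatrix}.$$

Suppose $|a|,|b|,|c|<\frac12$. If $(1+a)(1+b)=1$, then $L(a,b)$ has the kernel vector $(1,1,1+a,1+a)^T$, and its other eigenvalues are $1-a$, $1-b$, $2+a+b$. If $a+b+c=0$, then $F(a,b,c)$ has the kernel vector $(1,1,1,1,2)^T$, and its other eigenvalues are $1+2a$, $1+2b$, $1+2c$, $2$. Both matrices are then positive semi-definite of co-rank one.

We now build a new graph $G$ whose edge values depend on $x\in O$. A *chain* of length $m$ between disjoint edges $f_0,f_m$ consists of disjoint edges $f_1,\dots,f_{m-1}$ on new vertices, together with all edges between $f_{s-1}$ and $f_s$ for $s=1,\dots,m$. These connecting edges get the value $-\frac12$. If $f_0$ has value $a$, then the $f_s$ carry the values $a,\iota(a)$ alternately. So each clique $f_{s-1}\cup f_s$ carries a matrix $L$.

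1. Take disjoint edges $h_i$ with values $x_i$.
2. For each multiplicative equation, join $h_i$ to $h_j$ by a chain of length $3$.
3. For each linear equation, take a new 5-clique carrying $F(x_i,x_j,x_l)$. Join each of its six variable edges to the corresponding edge $h_i$, $h_j$, or $h_l$ by a chain of length $4$.
4. To each edge with constant value $-\frac12$ obtained so far, glue a separate copy of the Kneser graph $KG(11,3)$ along one edge. Give all edges of these copies the value $-\frac12$.

The vertices of $KG(11,3)$ are the triples in an 11-element set, and disjoint triples are adjacent. Every edge lies in a triangle, and there are no 4-cliques.

In a chain there are no edges between $f_{s-1}$ and $f_{s+1}$, and gluing along an edge creates no further cliques. So the maximal cliques of $G$ are the cliques carrying $L$ or $F$, and the Kneser triangles. The latter are semi-definite with kernel spanned by $(1,1,1)^T$. The edge values therefore define an admissible matrix, all of whose maximal cliques are blocks.

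Let $A(x)$ now denote its extension, of any sufficiently large order $n$. Let $\mathcal Z(x)$ be the list consisting of $\mathcal Z_H$ and the kernel vectors of the blocks. Its members are zeros of $A(x)$ and depend rationally on $x$.

**Lemma 5.2.** *Let $x\in O$. Every copositive matrix vanishing on $\mathcal Z(x)$ is a multiple of $A(x)$. The matrices $zz^T$, $z\in\mathcal Z(x)$, span a space of dimension $r=N-n-d$.*

*Proof.* For the first claim take $C$ as in Lemma 2.1(iii). It is zero on the Kneser triangles, hence on all constant edges. Every variable edge lies in a block $I$ carrying $L$, and the equation $(Cu^I)_I=0$ shows that $C$ is zero on this edge too.

For the second claim we determine all symmetric matrices vanishing on $\mathcal Z(x)$. By (1) they include $DA(x)+A(x)D$ for every diagonal $D$, and this matrix has diagonal $2D$. It thus suffices to show that those with zero diagonal form a space of dimension $d$. By Lemma 2.1(iv), these are the matrices $B$ supported on the edges of $G$ and vanishing at the kernel vectors of the blocks.

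On a Kneser graph, this means that the entries of $B$ sum to zero over each triangle. Let $v,v'$ be triples sharing two elements. For a triple $w$ among the seven remaining elements, put $\Delta(w)=B_{vw}-B_{v'w}$. Then $\Delta(w)+\Delta(w')=0$ whenever $w,w'$ are disjoint. After labelling the seven elements suitably, $w$ lies on the 7-cycle formed by the triples $\{3s,3s+1,3s+2\}$ modulo $7$. As this cycle is odd, $\Delta(w)=0$.

So the entry on an edge is unchanged when one element of an endpoint is replaced by an unused element. Such moves connect all edges of the Kneser graph. Hence $B$ is constant on these edges, and therefore zero.

It remains to consider the variable edges. Write $\dot a,\dot b$ for the entries of $B$ on the variable edges of a block $L(a,b)$. The condition for this block is $\dot a+(1+a)^2\dot b=0$, which is the linearization of $(1+a)(1+b)=1$. Thus the entries $\dot x_i$ on the edges $h_i$ determine all others.

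Chains of length $3$ impose the linearized multiplicative equations. Chains of length $4$ copy the entries $\dot x_i$, and the blocks $F$ then impose $\dot x_i+\dot x_j+\dot x_l=0$. There are no other conditions. Our space is therefore isomorphic to the kernel of the Jacobian of (5), which has dimension $d$. □

**Theorem 5.3.** *(i) Let $\Xi$ be a geometrically irreducible variety of dimension $d$ over the real algebraic numbers, with a smooth real point. For all sufficiently large $n$, the algebraic boundary of $\mathcal{CP}^n$ has an irreducible component birational over $\mathbb R$ to $\Xi\times\mathbb A^{N-1-d}$.*

*(ii) Let $\mathbb K\subset\mathbb R$ be a number field, for instance $\mathbb Q$. For all sufficiently large $n$, the matrices in $\partial\mathcal{CP}^n$ with entries in $\mathbb K$ are not dense in $\partial\mathcal{CP}^n$.*

*Proof.* Choose $z_1(x),\dots,z_r(x)$ in $\mathcal Z(x)$ such that the matrices $z_lz_l^T$ are independent at $x^0$. After shrinking $O$, they form a basis of the space in Lemma 5.2 for all $x\in O$. For $x\in O$, $\lambda\in\mathbb R_{>0}^r$, and a positive diagonal matrix $D$ with $D_{11}=1$, put
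$$\Phi(x,D,\lambda)=D^{-1}\Big(\sum_{l=1}^r\lambda_lz_l(x)z_l(x)^T\Big)D^{-1}\in\mathcal{CP}^n.$$
By Lemma 5.2, the copositive matrices orthogonal to $\Phi(x,D,\lambda)$ are exactly the nonnegative multiples of $DA(x)D$. In particular, $\Phi$ takes values in $\partial\mathcal{CP}^n$.

Any non-zero multiple $B$ of $DA(x)D$ determines $D$ and $x$ by rational formulas over $\mathbb Q$. Indeed, $H$ is connected, and
$$\frac{D_{aa}}{D_{bb}}=-\frac{B_{aa}}{B_{ab}}\ \text{ for every edge $ab$ of $H$},\qquad A(x)=\frac{D^{-1}BD^{-1}}{B_{11}}.\tag{6}$$
The coefficients $\lambda$ are then recovered from $\Phi$ by linear algebra. So $\Phi$ is injective.

The domain of $\Phi$ has dimension $d+(n-1)+r=N-1$, and $\partial\mathcal{CP}^n$ is a topological manifold of this dimension. By invariance of domain, the image $\Omega$ is open in $\partial\mathcal{CP}^n$.

The map $\Phi$ extends to a rational map on the irreducible variety $\Xi'\times\mathbb A^{n-1+r}$. Hence the Zariski closure $\mathcal B$ of $\Omega$ is an irreducible hypersurface, and a component of the algebraic boundary. Let $P$ be an irreducible real polynomial defining $\mathcal B$. Its gradient is non-zero on a dense open subset of $\Omega$.

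Near a point $C=\Phi(x,D,\lambda)$ of this subset, the real zero set of $P$ is a smooth hypersurface. It coincides locally with $\Omega$, again by invariance of domain. The supporting hyperplane at $C$ is then the tangent hyperplane. Thus $\nabla P(C)$, taken with respect to the trace inner product, is a non-zero multiple of $DA(x)D$. Substituting $B=\nabla P(C)$ in (6) gives a rational inverse of $\Phi$. This proves (i).

For (ii), let $\Xi$ be a point and choose a real algebraic number $\theta\notin\mathbb K$. Suppose that the matrices over $\mathbb K$ are dense in $\Omega$. Then they are Zariski dense in $\mathcal B$. The coefficients of $P$ are determined up to scale by linear equations over $\mathbb K$, so we may take them in $\mathbb K$.

Choose $C\in\Omega$ over $\mathbb K$ with $\nabla P(C)\ne0$. By (6), all coordinates of the corresponding point $x$ lie in $\mathbb K$. But the ratio of two of them is $\theta$, a contradiction. □

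## 6 Open problems

Our constructions leave the following questions.

- What is the least order with an essential family of extremal matrices that is not unirational?
- What is the least order for which rational matrices fail to be dense in $\partial\mathcal{CP}^n$?
- Can Corollary 4.4(ii) be proved without the Bombieri–Lang conjecture?

Theorem 5.3 does not settle the last question. The irrational exposed rays in its proof might be limits of rational extreme rays from other sets $S_{\mathcal E}$.
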